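# Bias In, Bias Out: Residual Unfairness from One Chain of Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier adjusted for equal opportunity on censored data can remain unfair on the population where it is used. Kallus & Zhou (2018) proved that, under a stochastic dominance condition, this residual unfairness falls on the group that the censoring treated more harshly. We give a shorter proof. The two groups share a false negative rate in training, and that number lies between their false negative rates on the target population. This one chain of inequalities gives the direction of the unfairness and shows exactly when it is strict, with no preliminary lemma. We also prove the strict and weak variants of the theorem, repair a step in one of the original proofs, and treat discrete scores.

## 1. Introduction

The records used to train a decision rule are often selected by an earlier decision rule. A lender, for example, sees repayment only for the loans it granted. Equalizing error rates on such records need not equalize them among future applicants.

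Kallus & Zhou (2018) call the remaining disparity *residual unfairness*. Their main theorem (their Prop. 2) determines its direction. Suppose that, among individuals with the favorable label, censoring shifts scores down in group $a$ and up in group $b$. Then every threshold rule that equalizes opportunity in training weakly disadvantages $b$ on the target population. Unless both shifts vanish, some such rule strictly disadvantages $b$.

The original proof introduces a discrepancy function for each group and proves a lemma expressing the disparity through these functions. It then determines their signs and, in two cases, builds a strictly unfair rule from inverse distribution functions. We instead compare the two groups through the false negative rate (FNR) they share:

$$\text{target FNR of } a\;\le\;\text{common training FNR}\;\le\;\text{target FNR of } b .$$

Our contributions are these:

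- We prove the theorem and its strict version from this chain, without discrepancy functions or the lemma about them.
- We give one short argument for both weak versions. It also covers distribution functions with flat stretches, where a step of the original argument fails.
- We show that an attainability convention in the original setup cannot be dropped for deterministic rules, and that randomizing ties removes the need for it.

The original proof is already short, and ours rests on the same two facts: equal training rates and stochastic dominance. What we offer is a more direct route from those facts to the conclusion.

## 2. Problem Setting

We use the notation of Kallus & Zhou (2018). An individual has a protected class $A\in\{1,\dots,m\}$, a label $Y\in\{0,1\}$ with $Y=1$ favorable, and a score $\hat R\in[0,1]$. The events $Z=1$ and $T=1$ denote membership in the training and target populations. For either event $E$ and each group $g$, let

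$$F_g^E(\theta)=\mathbb P(\hat R\le\theta\mid Y=1,A=g,E),\qquad\theta\in\mathbb R,$$

where the conditioning event has positive probability. This cumulative distribution function (CDF) is the FNR of the rule that accepts scores above $\theta$.

**Definition 1** (Derived classifier). A rule $\hat Y=\mathbb I[\hat R>\theta_A]$ is a *derived equal opportunity classifier*, or *derived classifier* for short, if $F_g^{Z=1}(\theta_g)$ is the same for all groups $g$.

**Definition 2** (Inequity of opportunity). The *inequity* $\epsilon_{a,b}^{T=1}$ is the true positive rate of group $a$ minus that of group $b$ on the target population. For a threshold rule this is

$$\epsilon_{a,b}^{T=1}=F_b^{T=1}(\theta_b)-F_a^{T=1}(\theta_a).\tag{1}$$

A positive value means that $b$ is disadvantaged.

**Definition 3** (First-order stochastic dominance). For CDFs $F$ and $G$, the relation $F\preceq G$ means that $F\ge G$ pointwise.

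Kallus & Zhou define the classifier at true positive rate $\rho$ by inverting each training CDF at $1-\rho$, and they take the resulting thresholds to achieve that rate. We need only the following part of this convention, which their proof also uses.

**Assumption 1** (Matching rates). The training CDFs $F_1^{Z=1},\dots,F_m^{Z=1}$ have the same range.

In other words, any threshold for any one group occurs in some derived classifier. Continuous CDFs satisfy the assumption, since each has range $[0,1]$. We use it only for the existence claim in Prop. 1.

## 3. Related Work

**Fairness and Censored Data.** Equal opportunity and the adjustment by group-specific thresholds are due to Hardt et al. (2016). Lakkaraju et al. (2017) study evaluation when earlier decisions determine which labels are observed. The closest work is Kallus & Zhou (2018), to whom the results in Sec. 4.1 belong. Our Props. 1 and 2 correspond to their Props. 2 and 3, and our Prop. 3 combines their Props. 4 and 5. Theirs are the only earlier proofs of these results that we know. Their reweighting method is a separate contribution, which we do not revisit.

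Later work addresses neighboring questions. Blum & Stangl (2019) give bias models in which an equal opportunity constraint recovers the optimal classifier. Schumann et al. (2019) bound how well fairness transfers between domains. Valdrighi et al. (2026) relate observed and true disparities in sequential decisions with selective labels.

**Randomized Thresholds.** Randomizing at a threshold to attain a prescribed error rate is the classical device in the Neyman–Pearson lemma (Lehmann & Romano, 2005, Sec. 3.2). Hardt et al. (2016) and Canetti et al. (2019) use randomized thresholds for fair classification. We borrow the device in Sec. 4.2.

## 4. Residual Unfairness: The Training Rate Separates the Target Rates

**An Illustrative Example: Loan Approval.** Suppose creditworthy applicants in both groups have scores uniform on $[0,1]$. A group-$a$ applicant enters the training data with probability $1-\hat R$, and a group-$b$ applicant with probability $\hat R$. On $[0,1]$ the training CDFs are then $F_a^{Z=1}(\theta)=2\theta-\theta^2$ and $F_b^{Z=1}(\theta)=\theta^2$.

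The thresholds $\theta_a=0.2$ and $\theta_b=0.6$ give both groups a training FNR of $0.36$. The target FNRs fall on either side of this number: $0.2<0.36<0.6$. The adjusted rule rejects creditworthy members of $b$ three times as often as those of $a$.

### 4.1. Strong and Weak Disparate Benefit of the Doubt

The ordering in the example holds in general. All proofs are in Sec. A.

**Proposition 1** (Strong disparate benefit of the doubt). *Suppose*

$$F_a^{Z=1}\preceq F_a^{T=1}\quad\text{and}\quad F_b^{Z=1}\succeq F_b^{T=1}.\tag{2}$$

*Then every derived classifier satisfies*

$$F_a^{T=1}(\theta_a)\;\le\;F_a^{Z=1}(\theta_a)\;=\;F_b^{Z=1}(\theta_b)\;\le\;F_b^{T=1}(\theta_b).\tag{3}$$

*Hence $\epsilon_{a,b}^{T=1}\ge0$, and $\epsilon_{a,b}^{T=1}>0$ exactly when at least one inequality in eq. (3) is strict. If the relations in eq. (2) are not both equalities, then, under Assumption 1, some derived classifier has $\epsilon_{a,b}^{T=1}>0$.*

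In the lending context, the training data overstate how often creditworthy members of $a$ are rejected and understate it for $b$. Making the two reported rates equal therefore orders the actual rates. The strict version comes from the same chain.

**Proposition 2** (Strong disparate benefit of the doubt, strict). *Suppose eq. (2) holds and $F_g^{Z=1}(\theta)\ne F_g^{T=1}(\theta)$ for both $g\in\{a,b\}$ and all $\theta\in(0,1)$. Then every derived classifier with $\theta_a$ or $\theta_b$ in $(0,1)$ has $\epsilon_{a,b}^{T=1}>0$. If $\mathbb P(\hat R=0)=0$, this includes every nontrivial derived classifier.*

Here *nontrivial* means not almost surely constant on $\{A\in\{a,b\}\}$. The original statement does not spell out the condition at zero or the restriction to the two groups being compared. Sec. B shows that it is false without either one.

When censoring moves both groups' scores in the same direction, one compares the sizes of the shifts. To state that hypothesis, write $\Delta_g=F_g^{Z=1}-F_g^{T=1}$.

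**Proposition 3** (Weak disparate benefit of the doubt). *Let $I=(\underline\theta,\overline\theta)$, and suppose that one of the following holds:*

*(i) $\Delta_a(\theta)>\Delta_b(\theta')$ for all $\theta,\theta'\in I$;*

*(ii) $\Delta_a(\theta)>\Delta_b(\theta')$ for all $\theta,\theta'\in I$ with $\theta\ge\theta'$, and $F_a^{Z=1}\succeq F_b^{Z=1}$.*

*Then every derived classifier with $\theta_a,\theta_b\in I$ has $\epsilon_{a,b}^{T=1}>0$.*

The original proof of case (ii) infers $\theta_a\ge\theta_b$ from $F_a^{Z=1}\succeq F_b^{Z=1}$. That inference can fail. If the two training CDFs coincide and are constant on an interval, any $\theta_a<\theta_b$ in that interval give equal rates. Our proof uses $\min(\theta_a,\theta_b)$ and establishes the statement as published.

### 4.2. Discrete Scores

Assumption 1 cannot be deleted from Prop. 1, or from the original theorem. Let the scores of positive members of $a$ take the values $1/3$ and $2/3$, with probabilities $(2/3,1/3)$ in training and $(1/2,1/2)$ in the target. Let every positive member of $b$ have score $1/2$ in both populations. Then eq. (2) holds and its first relation is not an equality. However, group $b$ can only have training FNR $0$ or $1$, so every derived classifier has $\theta_a\notin[1/3,2/3)$. Eq. (3) then consists of equalities, and the inequity is always zero.

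Randomization removes this obstacle. Allow a group-$g$ individual with $\hat R=\theta_g$ to be rejected with probability $q_g$, using an independent coin. As before, call the rule derived if its training FNRs agree across groups.

**Proposition 4** (Arbitrary score distributions). *Suppose eq. (2) holds and ties may be randomized. Then every derived classifier has $\epsilon_{a,b}^{T=1}\ge0$. If the relations in eq. (2) are not both equalities, some derived classifier has $\epsilon_{a,b}^{T=1}>0$.*

In the example, take $\theta_a=\theta_b=1/2$ and $q_b=2/3$. Both training FNRs equal $2/3$, and the inequity is $2/3-1/2=1/6$.

## 5. Conclusion

The "bias in, bias out" theorem follows from placing the common training error rate between the two target error rates. The inequity is the distance between the ends of this chain. Under the dominance condition, it is positive exactly when censoring changes either group's error rate at the threshold chosen for that group.

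## References

Blum, A. and Stangl, K. Recovering from biased data: Can fairness constraints improve accuracy? arXiv:1912.01094, 2019.

Canetti, R., Cohen, A., Dikkala, N., Ramnarayan, G., Scheffler, S., and Smith, A. From soft classifiers to hard decisions: How fair can we be? In *Conference on Fairness, Accountability, and Transparency*, 2019. arXiv:1810.02003.

Hardt, M., Price, E., and Srebro, N. Equality of opportunity in supervised learning. In *Advances in Neural Information Processing Systems*, 2016. arXiv:1610.02413.

Kallus, N. and Zhou, A. Residual unfairness in fair machine learning from prejudiced data. In *International Conference on Machine Learning*, PMLR 80, 2018. arXiv:1806.02887.

Lakkaraju, H., Kleinberg, J., Leskovec, J., Ludwig, J., and Mullainathan, S. The selective labels problem: Evaluating algorithmic predictions in the presence of unobservables. In *KDD*, 2017.

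Lehmann, E. L. and Romano, J. P. *Testing Statistical Hypotheses*. Springer, 3rd edition, 2005.

Schumann, C., Wang, X., Beutel, A., Chen, J., Qian, H., and Chi, E. H. Transfer of machine learning fairness across domains. arXiv:1906.09688, 2019.

Valdrighi, G., Valera, I., and Raimundo, M. M. Long-term fairness with selective labels. arXiv:2605.22291, 2026.

## A. Omitted Proofs

*Proof of Prop. 1.* In eq. (3), the equality is Def. 1 and the inequalities are eq. (2). By eq. (1), the inequity is the right end minus the left end. It is therefore nonnegative, and positive exactly when an inequality is strict. To make one strict, choose $g\in\{a,b\}$ and $\theta$ with $F_g^{Z=1}(\theta)\ne F_g^{T=1}(\theta)$, and take a derived classifier with $\theta_g=\theta$ (Assumption 1). □

*Proof of Prop. 2.* A threshold in $(0,1)$ makes its inequality in eq. (3) strict. If neither threshold is in $(0,1)$ and $\hat R>0$ almost surely, then each of the two groups is almost surely accepted (FNR $0$) or almost surely rejected (FNR $1$). Equal training FNRs force the same decision for both groups, so the classifier is trivial. □

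*Proof of Prop. 3.* Let $u$ be the common training FNR. Put $\theta'=\theta_b$ in case (i) and $\theta'=\min(\theta_a,\theta_b)$ in case (ii). Then $F_b^{Z=1}(\theta')=u$. This is immediate if $\theta'=\theta_b$, and otherwise we are in case (ii) with $\theta'=\theta_a<\theta_b$, so that

$$u=F_a^{Z=1}(\theta_a)\le F_b^{Z=1}(\theta_a)\le F_b^{Z=1}(\theta_b)=u.$$

Cancelling $u$ from the hypothesis $\Delta_a(\theta_a)>\Delta_b(\theta')$ and using $\theta'\le\theta_b$ gives

$$F_a^{T=1}(\theta_a)<F_b^{T=1}(\theta')\le F_b^{T=1}(\theta_b).$$

By eq. (1), the inequity is positive. □

*Proof of Prop. 4.* With threshold $\theta$ and tie-rejection probability $q$, the FNR is

$$F_g^E(\theta,q)=(1-q)F_g^E(\theta-)+qF_g^E(\theta).$$

The inequalities in eq. (2) pass to left limits and convex combinations, so they hold for these functions of $(\theta,q)$. Taking $q=1$ recovers the CDFs, so distinct CDFs give distinct functions.

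Each $F_g^{Z=1}(\cdot,\cdot)$ takes every value $u\in[0,1]$. For $u=0$, use $(\theta,q)=(0,0)$. For $u>0$, right continuity gives a least $\theta$ with $F_g^{Z=1}(\theta)\ge u$. Then $F_g^{Z=1}(\theta-)\le u\le F_g^{Z=1}(\theta)$, so some $q\in[0,1]$ gives $u$.

Thus rates can always be matched, and the proof of Prop. 1 applies with pairs $(\theta_g,q_g)$ in place of thresholds. □

## B. Endpoint Conventions in the Strict Version

Both examples modify the loan example of Sec. 4. Each satisfies eq. (2) and Assumption 1, and in groups $a$ and $b$ the training and target CDFs differ throughout $(0,1)$.

**An Atom at Zero.** Replace each of the four CDFs $F$ by $(1+F)/2$ on $[0,1]$, which moves half of its mass to zero. The classifier with $\theta_a=\theta_b=0$ is derived and nonconstant. All four FNRs equal $1/2$, so its inequity is zero.

**A Third Group.** Keep groups $a$ and $b$ as in the loan example. Add a group $c$ whose scores, in both populations, are uniform on $[1/2,1]$ when $Y=1$ and uniform on $[0,1/2]$ when $Y=0$, with both labels present. The thresholds $\theta_a=\theta_b=0$ and $\theta_c=1/2$ give every group FNR zero. This derived classifier is nonconstant on the whole population, yet $\epsilon_{a,b}^{T=1}=0$.
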